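\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rel}{\mathcal{R}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\dom}{\mathbf{dom}}
\newcommand{\Safe}{\mathfrak{S}}

\begin{document}

\begin{abstract}
In this paper, we revisit the compositionality theorem of Saoud, Jagtap, Zamani and Girard (arXiv:2002.02014), which has a simulation form and an alternating simulation form. We prove the first at full strength from one inclusion between successor sets. The second is false as stated, already for a deterministic scalar system. The same inclusion gives its conclusion, with the same constants, under a modified hypothesis in which a component no longer chooses its own internal input. Finally, we treat their theorem on bottom-up safety synthesis without using simulation relations. Its completeness half always holds. Its soundness half holds for exact composition, can fail for approximate composition, and is restored in general by a local test.
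\end{abstract}

\title[Approximate composition: short proofs and two corrections]{Approximate Composition of Transition Systems: Short proofs and two corrections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

Symbolic control replaces a dynamical system by a simpler model, synthesizes a controller for the model, and carries it back along an alternating simulation relation \cite{Tab09}. The size of a grid-based model is exponential in the dimension. For an interconnected system, one therefore prefers to abstract the components separately and connect the results.

Separately quantized ports need not match. For this reason, Saoud, Jagtap, Zamani and Girard \cite{SJZG20} allow the internal input of component $i$ to differ from the outputs of its neighbors by a tolerance $\delta_i$. Their main result concerns abstractions with output errors $\varepsilon_i$ and input errors $\mu_i$. It asserts that connecting them with tolerances $\mu_i+\delta_i+\max_j\varepsilon_j$ yields an abstraction of the network. This is stated for alternating simulation in \cite[Theorem 4.1]{SJZG20} and for simulation in \cite[Theorem 4.2]{SJZG20}. The alternating form is then used in \cite[Theorem 5.6]{SJZG20} to identify a controller built from the bottom up with the maximal safety controller of the network.

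In this paper, we look for the simplest proofs of these statements. \emph{We do not prove the alternating form as stated, because it is false.} Our results fall into three parts. First, we prove the simulation form at full strength (Theorem~\ref{thm:comp}(b)). Second, we refute the alternating form (Example~\ref{ex:alt}) and obtain its conclusion under a modified hypothesis on the components (Theorem~\ref{thm:comp}(a)). The original hypothesis does suffice when inputs are matched exactly, the abstractions have all the concrete internal inputs, and enabledness in the abstractions does not depend on the internal input (Corollary~\ref{cor:original}). Third, we show that the bottom-up controller always contains the maximal one and equals it for exact composition. For positive tolerances it can be unsafe (Example~\ref{ex:safety}), and a local test restores equality (Theorem~\ref{thm:safety}). All references to \cite{SJZG20} concern the arXiv version; we have not compared it with the journal version.

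\textbf{Related works:}
Treating internal inputs as disturbances is an established idea \cite{TI08,RZ18}. The authors in \cite{MSSM16} observe that signals coming from neighbors cannot be chosen freely, and introduce disturbance bisimulation for that reason. In \cite[Definition 1.2]{SZ19}, the concrete control is selected first and the internal inputs are quantified universally afterwards. Our modified hypothesis brings this idea into the setting of \cite{SJZG20}, where no small-gain condition is imposed. The triangle inequality behind the tolerance is that of \cite{SJZG20}. Projecting a global safety controller onto the components is an argument found in \cite{MGW17} and in \cite[Lemma 5.5]{SJZG20}.

Approximate composition was later applied to bisimulation in \cite{BSJS22}, which quotes the simulation form from \cite{SJZG20}, and to stochastic systems in \cite{SBSJS26}. These works add incremental stability assumptions, and we make no claim about their theorems. We know of no shorter proofs than those in \cite{SJZG20}, and of no earlier counterexample.

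Compared with \cite{SJZG20}, the arguments are simpler in the following respects:
\begin{itemize}
\item A successor set of the network is handled as a Cartesian product. The original compositionality argument is already elementary, and the gain here is modest: one inclusion replaces two separate verifications.
\item The synthesis theorem becomes independent of the compositionality theorem. The two auxiliary lemmas, the alternating simulation relations and the transfer of controllers along them give way to the projection of one invariant set.
\end{itemize}
No result from the literature is used in the proofs.

\section{Transition Systems and Simulation Relations}

\textbf{Notations:} Every pseudometric is written $\dd$. Products carry the maximum pseudometric, and $\pi_i$ is the $i$th projection. An empty product is a point and an empty maximum is $0$. For $\Rel\subseteq X\times\hat X$ and $\hat A\subseteq\hat X$, the set $\Rel^{-1}(\hat A)$ consists of all $x\in X$ related to some element of $\hat A$.

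The first three definitions are those of \cite{SJZG20}, with $U,W$ in place of $U^{\mathrm{ext}},U^{\mathrm{int}}$.

\begin{definition}
A \emph{transition system} $S=(X,X^0,U,W,\Delta,Y,H)$ has states $X$, initial states $X^0\subseteq X$, external inputs $U$, internal inputs $W$, successor sets $\Delta(x,u,w)\subseteq X$ and an output map $H:X\to Y$. An input $(u,w)$ is \emph{enabled} at $x$ if $\Delta(x,u,w)\neq\emptyset$.
\end{definition}

For $A\subseteq W$, we put $\Delta(x,u,A)=\bigcup_{w\in A}\Delta(x,u,w)$. A system without internal inputs corresponds to a one-point $W$, which is then dropped from the notation.

When $S$ is compared with $\hat S=(\hat X,\hat X^0,\hat U,\hat W,\hat\Delta,\hat Y,\hat H)$, each of the pairs $(U,\hat U)$, $(W,\hat W)$ and $(Y,\hat Y)$ lies in a common pseudometric space. For a point $y$ of the space containing $W$ and $\hat W$, we write
\[
B(y,r)=\{w\in W\mid\dd(w,y)\le r\},\qquad
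\hat B(y,r)=\{\hat w\in\hat W\mid\dd(\hat w,y)\le r\}.
\]
Below, $\Rel\subseteq X\times\hat X$ and $\varepsilon,\mu,\delta\ge0$. We omit the word ``approximate'' from the names of relations.

\begin{definition}\label{def:sim}
$\Rel$ is an \emph{$(\varepsilon,\mu)$-simulation} from $S$ to $\hat S$ if:
\begin{itemize}
\item[(i)] each state of $X^0$ is related to a state of $\hat X^0$;
\item[(ii)] $\dd(H(x),\hat H(\hat x))\le\varepsilon$ for all $(x,\hat x)\in\Rel$;
\item[(iii)] for all $(x,\hat x)\in\Rel$ and every transition $x'\in\Delta(x,u,w)$, there are $(\hat u,\hat w)$ within $\mu$ of $(u,w)$ and $\hat x'\in\hat\Delta(\hat x,\hat u,\hat w)$ with $(x',\hat x')\in\Rel$.
\end{itemize}
\end{definition}

\begin{definition}\label{def:alt}
$\Rel$ is an \emph{$(\varepsilon,\mu)$-alternating simulation} from $\hat S$ to $S$ if:
\begin{itemize}
\item[(i)] each state of $\hat X^0$ is related to a state of $X^0$;
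\item[(ii)] $\dd(H(x),\hat H(\hat x))\le\varepsilon$ for all $(x,\hat x)\in\Rel$;
\item[(iii)] for all $(x,\hat x)\in\Rel$ and all $(\hat u,\hat w)$ enabled at $\hat x$, there is $(u,w)$ within $\mu$ of $(\hat u,\hat w)$ with
$\emptyset\neq\Delta(x,u,w)\subseteq\Rel^{-1}(\hat\Delta(\hat x,\hat u,\hat w))$.
\end{itemize}
\end{definition}

Definition~\ref{def:alt} lets the concrete system choose $w$. In a network, however, $w$ is imposed by the neighbors, up to a tolerance $\delta$. The next definition takes this into account.

\begin{definition}\label{def:robust}
$\Rel$ is a \emph{$\delta$-robust $(\varepsilon,\mu)$-relation} from $\hat S$ to $S$ if it satisfies (i) and (ii) of Definition~\ref{def:alt} and, in place of (iii):
\begin{itemize}
\item[(iii$'$)] for all $(x,\hat x)\in\Rel$, all $\hat u$ with $\hat\Delta(\hat x,\hat u,\hat W)\ne\emptyset$ and all $y$ with $B(y,\delta)\neq\emptyset$, there is $u$ within $\mu$ of $\hat u$ with
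\[
\emptyset\neq\Delta(x,u,B(y,\delta))\subseteq
\Rel^{-1}\bigl(\hat\Delta(\hat x,\hat u,\hat B(y,\delta+\mu))\bigr).
\]
\end{itemize}
\end{definition}

\begin{remark}
For $\delta=0$ and a metric on the internal inputs, the quantifiers on $w$ and $\hat w$ are exchanged:
\[
\text{(iii)}\quad\forall\hat u\,\forall\hat w\,\exists u\,\exists w\,\forall x'\,\exists\hat x',
\qquad\qquad
\text{(iii$'$)}\quad\forall\hat u\,\forall w\,\exists u\,\forall x'\,\exists\hat w\,\exists\hat x'.
\]
Without internal inputs, the two conditions coincide. Subsection~\ref{sub:quant} verifies (iii$'$) for the usual quantized abstractions.
\end{remark}

\section{Networks and Approximate Composition}

Let $I=\{1,\dots,N\}$ index systems $S_i=(X_i,X_i^0,U_i,W_i,\Delta_i,Y_i,H_i)$. Fix a set of edges $\mathcal I\subseteq I\times I$, with loops allowed as in \cite{SJZG20}, and put $\Nb(i)=\{j\mid(j,i)\in\mathcal I\}$. The set $W_i$ lies in the product, over $j\in\Nb(i)$, of the pseudometric spaces containing the $Y_j$. At a state $x=(x_1,\dots,x_N)$, the neighbors of component $i$ emit
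\[
h_i(x)=(H_j(x_j))_{j\in\Nb(i)}.
\]

\begin{definition}\label{def:comp}
Let $M=(\delta_1,\dots,\delta_N)$ with $\delta_i\ge0$. The family $\{S_i\}_{i\in I}$ is \emph{$M$-compatible} if $B_i(y,\delta_i)\neq\emptyset$ for all $i$ and all $y\in\prod_{j\in\Nb(i)}Y_j$. Its \emph{composition} $S_M=\langle S_i\rangle_{i\in I}^{M,\mathcal I}$ has no internal inputs. Its states, initial states, external inputs, outputs and output map are the products of those of the components, and
\begin{equation}\label{eq:product}
\Delta_M(x,u)=\prod_{i\in I}F_i(x,u_i),\qquad
F_i(x,u_i)=\Delta_i\bigl(x_i,u_i,B_i(h_i(x),\delta_i)\bigr).
\end{equation}
The composition is \emph{exact} if $M=0$ and the pseudometrics on internal inputs are metrics.
\end{definition}

Formula \eqref{eq:product} says that each $x_i'$ is a successor of $x_i$ under $u_i$ and some internal input within $\delta_i$ of $h_i(x)$. It is thus a rewriting of \cite[Definition 3.1]{SJZG20}.

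\section{Compositionality Results}

Given relations $\Rel_i\subseteq X_i\times\hat X_i$ and constants $\varepsilon_i,\mu_i\ge0$, we set
\[
\Rel=\{(x,\hat x)\mid(x_i,\hat x_i)\in\Rel_i\text{ for all }i\},\qquad
\varepsilon=\max_i\varepsilon_i,\qquad\mu=\max_i\mu_i.
\]
The assertion of \cite[Theorem 4.1]{SJZG20} is the following.
\begin{itemize}
\item[(A)] \emph{Let $\{S_i\}$ be $M$-compatible and $\{\hat S_i\}$ be $\hat M$-compatible, where $M=(\delta_i)_i$ and $\hat M=(\mu_i+\delta_i+\varepsilon)_i$. If each $\Rel_i$ is an $(\varepsilon_i,\mu_i)$-alternating simulation from $\hat S_i$ to $S_i$, then $\Rel$ is an $(\varepsilon,\mu)$-alternating simulation from $\hat S_{\hat M}$ to $S_M$.}
\end{itemize}
We first show that (A) is false.

\begin{example}\label{ex:alt}
Take one component connected to itself, with $M=0$. The output is the state, and there is a single external input $*$.

(1) Fix $\eta>0$. Let $S$ have $X=W=Y=\R$, initial state $\eta$ and dynamics $x'=2w$. Let $\hat S$ have $\hat X=\hat X^0=\hat W=\hat Y=\{0\}$ and dynamics $\hat x'=0$. The relation $\{(x,0)\mid|x|\le\eta\}$ is an $(\eta,0)$-alternating simulation from $\hat S$ to $S$: answer $\hat w=0$ by $w=0$, and both systems move to $0$. Compatibility holds because $Y=W$ and $\hat Y=\hat W$.

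The concrete network is $x'=2x$, while the abstract one stays at $0$ for every $\hat M$. An alternating simulation between them contains $(\eta,0)$ by (i), hence every $(2^k\eta,0)$ by (iii). This violates (ii) for every finite precision. So (A) cannot be saved by changing the relation or the constants.

(2) Equal input sets do not help. Let all state, output and internal input sets be $\{0,1\}$, with initial state $1$ and dynamics $x'=w$ and $\hat x'=0$. The identity is a $(0,1)$-alternating simulation: always answer by $w=0$. The concrete network stays at $1$ and the abstract one moves to $0$, so no alternating simulation between them has $\varepsilon=0$.

All these systems are deterministic, with every input enabled. A ring of $N\ge2$ copies behaves in the same way, so the loop is inessential.
\end{example}

The proof of (A) in \cite{SJZG20} uses the bound $\dd(w_i,h_i(x))\le\delta_i$ in its displayed estimate. But $w_i$ there is the input supplied by Definition~\ref{def:alt}(iii), and nothing ties it to $h_i(x)$. At the initial state of Example~\ref{ex:alt}(1), the bound would read $\eta\le0$.

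We now prove the corrected alternating form together with the simulation form. Part (b) contains \cite[Theorem 4.2]{SJZG20} as the case $\hat\delta_i=\mu_i+\delta_i+\varepsilon$.

\begin{theorem}\label{thm:comp}
Let $M=(\delta_i)_{i\in I}$ and $\hat M=(\hat\delta_i)_{i\in I}$, and assume that:
\begin{itemize}
\item $\{S_i\}_{i\in I}$ is $M$-compatible and $\{\hat S_i\}_{i\in I}$ is $\hat M$-compatible;
\item $\hat\delta_i\ge\mu_i+\delta_i+\max_{j\in\Nb(i)}\varepsilon_j$ for all $i\in I$.
\end{itemize}
Then the following hold.
\begin{itemize}
\item[(a)] If each $\Rel_i$ is a $\delta_i$-robust $(\varepsilon_i,\mu_i)$-relation from $\hat S_i$ to $S_i$, then $\Rel$ is an $(\varepsilon,\mu)$-alternating simulation from $\hat S_{\hat M}$ to $S_M$.
\item[(b)] If each $\Rel_i$ is an $(\varepsilon_i,\mu_i)$-simulation from $S_i$ to $\hat S_i$, then $\Rel$ is an $(\varepsilon,\mu)$-simulation from $S_M$ to $\hat S_{\hat M}$.
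\end{itemize}
\end{theorem}

\begin{proof}
Conditions (i) and (ii) hold coordinatewise. Fix $(x,\hat x)\in\Rel$ and put $G_i(\hat u_i)=\hat\Delta_i(\hat x_i,\hat u_i,\hat B_i(h_i(x),\delta_i+\mu_i))$. Since $\dd(h_i(x),\hat h_i(\hat x))\le\max_{j\in\Nb(i)}\varepsilon_j$, the ball in this formula lies in $\hat B_i(\hat h_i(\hat x),\hat\delta_i)$. Hence, for every $\hat u$,
\begin{equation}\label{eq:key}
\prod_{i\in I}G_i(\hat u_i)\subseteq\hat\Delta_{\hat M}(\hat x,\hat u).
\end{equation}

(a) Let $\hat u$ be enabled at $\hat x$. By compatibility, (iii$'$) applies to $\hat u_i$ and $y=h_i(x)$. It gives $u_i$ within $\mu_i$ of $\hat u_i$ with $\emptyset\ne F_i(x,u_i)\subseteq\Rel_i^{-1}(G_i(\hat u_i))$. Taking products and using \eqref{eq:key}, we get $\emptyset\neq\Delta_M(x,u)\subseteq\Rel^{-1}(\hat\Delta_{\hat M}(\hat x,\hat u))$.

(b) Let $x'\in\Delta_M(x,u)$, so that $x_i'\in\Delta_i(x_i,u_i,w_i)$ with $w_i\in B_i(h_i(x),\delta_i)$. The simulation $\Rel_i$ gives $(\hat u_i,\hat w_i)$ within $\mu_i$ of $(u_i,w_i)$ and $\hat x_i'\in\hat\Delta_i(\hat x_i,\hat u_i,\hat w_i)$ related to $x_i'$. As $\hat w_i$ is within $\delta_i+\mu_i$ of $h_i(x)$, we have $\hat x_i'\in G_i(\hat u_i)$. So $\hat x'\in\hat\Delta_{\hat M}(\hat x,\hat u)$ by \eqref{eq:key}.
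\end{proof}

The next two results describe the scope of part (a). We call $\hat S$ \emph{uniformly enabled} if, for each $\hat x$ and $\hat u$, the input $(\hat u,\hat w)$ is enabled at $\hat x$ either for all $\hat w\in\hat W$ or for none.

\begin{corollary}\label{cor:original}
Assertion {\rm(A)} is true if all pseudometrics on inputs are metrics and, for every $i$, we have $\mu_i=0$, $W_i\subseteq\hat W_i$ and $\hat S_i$ is uniformly enabled.
\end{corollary}

\begin{proof}
We drop the index $i$ and take $x,\hat x,\hat u,y$ as in (iii$'$). For each $w\in B(y,\delta)$, the input $(\hat u,w)$ is enabled at $\hat x$, and its only possible answer in Definition~\ref{def:alt}(iii) is itself. Thus $\emptyset\ne\Delta(x,\hat u,w)\subseteq\Rel^{-1}(\hat\Delta(\hat x,\hat u,w))$. The union over $w\in B(y,\delta)\subseteq\hat B(y,\delta)$ gives (iii$'$), and Theorem~\ref{thm:comp}(a) applies.
\end{proof}

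Conversely, under the assumptions below, robustness is necessary if the conclusion is to hold for every constant neighbor and the smallest $\hat M$ allowed in Theorem~\ref{thm:comp}. Let $Q_y$ be the system with one state, which is initial, one external input, no internal inputs, one transition and output set $\{y\}$.

\begin{proposition}\label{prop:nec}
Let $\Rel$ satisfy {\rm(i)} and {\rm(ii)} of Definition~\ref{def:alt} for two systems $S$ and $\hat S$. Assume that $\hat S$ is uniformly enabled and that each $w\in W$ is within $\mu$ of some $\hat w\in\hat W$. For $y$ with $B(y,\delta)\ne\emptyset$, let $Q_y$ feed $S$ with $M=(0,\delta)$ and feed $\hat S$ with $\hat M=(0,\delta+\mu)$. Then $\Rel$ is a $\delta$-robust $(\varepsilon,\mu)$-relation if and only if, for all such $y$, it induces an $(\varepsilon,\mu)$-alternating simulation from the second cascade to the first.
\end{proposition}

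\begin{proof}
The ball $\hat B(y,\delta+\mu)$ is nonempty, so both cascades are defined. Up to the one-point factor, their successor sets are $\Delta(x,u,B(y,\delta))$ and $\hat\Delta(\hat x,\hat u,\hat B(y,\delta+\mu))$. By uniform enabledness, the latter is nonempty exactly when $\hat\Delta(\hat x,\hat u,\hat W)$ is. Condition (iii) for the cascades is therefore condition (iii$'$) at $y$.
\end{proof}

\section{Bottom-up synthesis of safety controllers}

This section does not use the previous one. We write $v$ for an input, which is a pair $(u,w)$ for a component and an external input $u$ for a network.

\subsection{Controlled systems}
A \emph{controller} $C$ assigns to each state $x$ a set $C(x)$ of inputs enabled at $x$. Its domain is $\dom(C)=\{x\mid C(x)\ne\emptyset\}$, and it \emph{uses} the pairs $(x,v)$ with $v\in C(x)$. The system $S|C$ is the restriction of $S$ to the states in $\dom(C)$ and to the pairs used by $C$, with the same input and output sets. Controllers are ordered by pointwise inclusion.

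\subsection{Safety controllers}

\begin{definition}
Let $\Safe\subseteq X$. A \emph{safety controller} is a controller $C$ such that $\dom(C)\subseteq\Safe$ and $\Delta(x,v)\subseteq\dom(C)$ whenever $v\in C(x)$. A set $A\subseteq\Safe$ is \emph{controlled invariant} if each $x\in A$ has an input $v$ with $\emptyset\ne\Delta(x,v)\subseteq A$.
\end{definition}

The union $C^*$ of all safety controllers is a safety controller, called \emph{maximal}. As is well known \cite{Tab09}, $K=\dom(C^*)$ contains every controlled invariant set, and
\begin{equation}\label{eq:max}
C^*(x)=\{v\mid\emptyset\neq\Delta(x,v)\subseteq K\}\qquad\text{for }x\in K.
\end{equation}
Indeed, the same formula with a controlled invariant $A$ in place of $K$ defines a safety controller $C_A\subseteq C^*$ with domain $A$. Moreover, $K$ is controlled invariant and $C^*\subseteq C_K$.

\subsection{Bottom-up synthesis}
Let $\{S_i\}_{i\in I}$ be $M$-compatible and let $\Safe=\prod_i\Safe_i$. Let $C_i^*$ be the maximal safety controller for $S_i$ and $\Safe_i$, with domain $K_i$. The procedure of \cite{SJZG20} forms
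\[
T=\langle S_i|C_i^*\rangle_{i\in I}^{M,\mathcal I},\qquad\text{with state set }P=\prod_{i\in I}K_i\subseteq\Safe,
\]
and computes its maximal safety controller $C_I$, all states of $P$ being safe. Controllers on $P$ are extended by $\emptyset$ outside $P$. The assertion of \cite[Theorem 5.6]{SJZG20} is that $C_I$ equals the maximal safety controller $C^*$ for $S_M$ and $\Safe$. This can fail when $M\neq0$.

\begin{example}\label{ex:safety}
Connect the system $x'=w$ on $\{0,1\}$ from Example~\ref{ex:alt}(2) to itself, now with initial state $0$, tolerance $\delta=1$ and $\Safe=\{0\}$. The local controller forbids $w=1$. Hence $T$ has the single transition $0\to0$, and $C_I(0)=\{*\}$. But $\Delta_M(0,*)=\{0,1\}$, so $C^*(0)=\emptyset$.
\end{example}

Here the local controller has removed a transition that no external input can prevent. To exclude this, call a pair $(x,u)$ \emph{intact} if
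\[
x\in P\qquad\text{and}\qquad\emptyset\ne\Delta_M(x,u)\subseteq P.
\]
By \eqref{eq:product}, this means that $x_i\in K_i$ and $\emptyset\ne F_i(x,u_i)\subseteq K_i$ for each $i$. The $i$th test involves only $x_i$, $u_i$ and the outputs of the neighbors. Rejecting an input when one possible internal value is rejected is a familiar rule in interface theories \cite{TLHL11}. Let $T^\circ$ be $T$ with only the transitions from intact pairs, and let $C^\circ$ be its maximal safety controller.

\begin{theorem}\label{thm:safety}
For every $M$-compatible family and every $\Safe=\prod_i\Safe_i$,
\[
C^*=C^\circ\subseteq C_I.
\]
Moreover, $C^*=C_I$ if and only if $C_I$ uses only intact pairs. This is the case whenever the composition is exact.
\end{theorem}

\begin{proof}
At an intact pair $(x,u)$, formula \eqref{eq:max} shows that $C_i^*(x_i)$ contains every enabled $(u_i,w_i)$ with $w_i\in B_i(h_i(x),\delta_i)$. So $S_M$, $T$ and $T^\circ$ have the same successors there. A controller using only intact pairs is therefore a safety controller for all three systems or for none.

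Let $K=\dom(C^*)$, $x\in K$ and $u\in C^*(x)$. Projecting $\emptyset\ne\prod_iF_i(x,u_i)\subseteq K$ gives $\emptyset\ne F_i(x,u_i)\subseteq\pi_i(K)$. Thus $\pi_i(K)\subseteq\Safe_i$ is controlled invariant for $S_i$, and so lies in $K_i$. Hence $K\subseteq P$, and $C^*$ uses only intact pairs. So does $C^\circ$, by construction. Maximality now gives $C^*=C^\circ\subseteq C_I$, with equality exactly when $C_I$ also uses only intact pairs.

For exact composition, each ball $B_i(h_i(x),0)$ is a point. Then $\Delta_T(x,u)\neq\emptyset$ implies $\Delta_M(x,u)=\Delta_T(x,u)\subseteq P$, so every pair used by $C_I$ is intact.
\end{proof}

\section{Examples}

The first example shows that the modified hypothesis is met by a standard construction. The second shows that the bound on $\hat M$ is sharp. We have not examined the numerical case studies of \cite{SJZG20}.

\subsection{Quantized components}\label{sub:quant}
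Suppose that every input of $S$ is enabled at every state. Take $\hat U\subseteq U$ and maps $q:X\to\hat X$ and $p:W\to\hat W$, and put $\hat X^0=q(X^0)$. Assume that, for all $x\in X$, $u\in\hat U$ and $w\in W$,
\begin{gather*}
\dd(H(x),\hat H(q(x)))\le\varepsilon,\qquad\dd(w,p(w))\le\mu,\\
q(\Delta(x,u,w))\subseteq\hat\Delta(q(x),u,p(w)).
\end{gather*}
The last condition is the usual over-approximation of successors, cell by cell \cite{RWR17}. The graph of $q$ is then a $\delta$-robust $(\varepsilon,\mu)$-relation for every $\delta$: choose $u=\hat u$ and note that $p$ maps $B(y,\delta)$ into $\hat B(y,\delta+\mu)$. No stability or gain condition is needed, but $\mu$ must cover the quantization error of the internal input.

For the system $x'=2w$ of Example~\ref{ex:alt}(1), let $p=q$ round to a nearest point of $\hat X=\hat W=\hat Y=2\eta\mathbb Z$. The difference $q(2w)-2p(w)$ is a multiple of $2\eta$ of absolute value at most $3\eta$. We may therefore take $\hat\Delta(\hat x,*,\hat w)=2\hat w+\{-2\eta,0,2\eta\}$. With $M=0$ and $\hat M=2\eta$, Theorem~\ref{thm:comp}(a) gives an $(\eta,\eta)$-alternating simulation from the abstract network to the unstable network $x'=2x$.

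\subsection{Sharpness of the tolerance}
Let $r=\varepsilon+\delta+\mu>0$, and consider a cascade with $\mathcal I=\{(1,2)\}$ and $M=(0,\delta)$. Take $S_1=Q_\varepsilon$ and $\hat S_1=Q_0$, with real outputs. The second components have one external input, initial state $0$ and output equal to the state. The system $S_2$ has the single state $0$, with a loop, and $W_2=\{\varepsilon+\delta\}$. The system $\hat S_2$ has states $\{0,\varepsilon+1\}$ and $\hat W_2=\{0,r\}$. From either state, input $r$ leads to $0$ and input $0$ leads to $\varepsilon+1$.

Let $\Rel_1$ and $\Rel_2$ relate only the initial states. They satisfy the hypotheses of both parts of Theorem~\ref{thm:comp}, with $(\varepsilon_1,\mu_1)=(\varepsilon,0)$ and $(\varepsilon_2,\mu_2)=(0,\mu)$. The concrete family is $M$-compatible, and the abstract one is $\hat M$-compatible for every $\hat M$. If $\hat\delta_2<r$, the second abstract output must move to $\varepsilon+1$ while the concrete one stays at $0$. Both conclusions then fail.

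\section{Conclusion}
In this paper, we derived the simulation form of the compositionality theorem of \cite{SJZG20} from one inclusion between products of successor sets. The alternating form is false as stated, and the same inclusion proves it once the components are required to be robust to their internal inputs. A projection argument shows that bottom-up safety synthesis is always complete, and that it is sound for exact composition or after a local test. It remains to determine whether later results built on the alternating form need a similar adjustment.

\end{document}
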